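# Minimax Linear Estimation of Many Retargeted Means: A Sharp Tail Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of a treatment-specific mean on a target population is often wanted for many of its subgroups as well. The minimax linear estimator over a reproducing kernel Hilbert space ball supplies all these estimates from one ridge regression, and each is known to be efficient. We ask when they are efficient simultaneously. We assume a correctly specified model, bounded inverse propensity weights, a fixed tuning parameter, and a kernel with embedding exponent $\alpha<1$. For a family of subgroups with covering dimension $D>1$, simultaneous efficiency holds if the conditional tail probabilities of the noise are uniformly $o(y^{-r_\star})$, where $r_\star=2/\{1-\alpha(1-1/D)\}$. Taking $D=\infty$ covers every Donsker family. For each $\alpha\in(0,1)$ and integer $D\ge2$, we give a randomized experiment in which this condition is also necessary. With uniform covariates on the three-dimensional torus and balls as subgroups, the critical exponent is 4 for a Wendland kernel whose support has the same radius as the balls. Any exponent above 2 suffices for the usual Sobolev kernel, which generates the same space.

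## 1 Introduction

A causal analysis seldom ends with one population. Having estimated how a target population would fare under a treatment, we ask the same about its age bands, its neighborhoods, or those who would qualify under each of many eligibility rules. The object of interest is then a family of retargeted means,
$$\psi(t)=E\{T\,t(X)\,m(X)\},\qquad t\in\mathcal T .$$
Here $m$ is the outcome regression under the treatment, $T$ indicates the target population, and $t$ indicates a subgroup. To compare subgroups, or to select one after seeing the data, we need an approximation that is uniform over $\mathcal T$.

Hirshberg, Maleki and Zubizarreta (2019) show that, for one target, the minimax linear estimator over the unit ball of a reproducing kernel Hilbert space (RKHS) is efficient. Their assumptions are close to those needed by augmented estimators such as that of Hirshberg and Wager (2021). Later work treats weak overlap (Mou et al., 2023), general linear functionals of ridge regression (Tuo and Zou, 2024), and Donsker models other than RKHS balls (Kong, 2025).

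Less is known about infinite families of targets. Kallus (2018) bounds the uniform error of kernel balancing over policy classes with bounded noise. Uniform theory for series regression gives sufficient conditions that tie the moments of the noise to the size of the basis (Belloni et al., 2015; Chen and Christensen, 2015). The idea that one nonparametric fit might be efficient for a whole family is the plug-in property of Bickel and Ritov (2003); see also Giné and Nickl (2008). We know of no necessary tail condition for this property in kernel balancing.

In this paper, we find how far the single-target theorem extends. In its setting, with embedding exponent $\alpha<1$ and light-tailed noise, it holds uniformly over every Donsker family. With polynomial tails there is a limit. For a family of covering dimension $D>1$, tails that are $o(y^{-r_\star})$ suffice, where
$$r_\star=\frac{2}{1-\alpha(1-1/D)}. \tag{1}$$
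For every $\alpha\in(0,1)$ and integer $D\ge2$, we construct an example in which nothing weaker suffices. If the noise in that example has Pareto tails of index $r\in(2,r_\star)$, the uniform error has exact order $n^{-1/2+1/r-1/r_\star}$. The oracle augmented estimator has uniform error of order $n^{-1/2}$ for every $r>2$.

The example is otherwise benign. Treatment is randomized, the subgroups all have the same probability, and the worst-case bias is uniformly negligible. The trouble is that almost every treated unit receives a very large weight from some subgroup. This happens for two of Wendland's compactly supported kernels, and it does not happen for the Sobolev kernels that generate the same spaces.

Our analysis reduces the uniform remainder to the largest product of a weight and a noise term. We bound the weights by a chaining argument modeled on the one Matoušek (1995) used for the discrepancy of set systems, and the same exponent $1/2-1/(2D)$ appears. The matching example uses a focusing effect related to the divergence of spherical Fourier sums at the center of a ball (Pinsky, Stanton and Trapa, 1993).

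## 2 Framework

### 2.1 The Estimands

We observe independent and identically distributed covariates, treatments and outcomes $(X_i,W_i,Y_i)_{i\le n}$, and call $(X_i,W_i)_{i\le n}$ the *design*. Let $Z_i=\mathbb I(W_i=0)$ mark the treatment of interest and $T_i=T(X_i,W_i)\in\{0,1\}$ mark the target population. Put
$$m(x)=E(Y\mid X=x,Z=1),\qquad \varepsilon_i=Z_i\{Y_i-m(X_i)\},\qquad g(x)=\frac{\mathrm{pr}(T=1\mid X=x)}{\mathrm{pr}(Z=1\mid X=x)},$$
with $0/0=0$. The family $\mathcal T$ consists of measurable functions of $x$ with values in $[0,1]$. We take it to be countable to avoid questions of measurability. Under strong ignorability, $\psi(t)/E\{Tt(X)\}$ is the mean potential outcome in subgroup $t$.

We write $P_n$ for the sample average and $\|u\|_n^2=P_nu^2$. We write $P$ for the population distribution and $P_Z$ for the distribution of $X$ given $Z=1$.

### 2.2 The Estimator

Let $\mathcal H$ be an RKHS with kernel $K$ and norm $\|\cdot\|$. For subgroup $t$, the minimax linear weights are
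$$\hat\gamma(t)=\operatorname*{argmin}_{\gamma\in\mathbb R^n}\ I_t^2(\gamma)+\frac{\sigma^2}{n^2}\sum_i\gamma_i^2,\qquad I_t(\gamma)=\sup_{\|f\|\le1}\frac1n\sum_i\{Z_i\gamma_i-T_it(X_i)\}f(X_i). \tag{2}$$
They vanish when $Z_i=0$, and the estimator is $\hat\psi(t)=n^{-1}\sum_i\hat\gamma_i(t)Y_i$.

Let $\lambda=\sigma^2/n$, and define an inner product on $\mathcal H$ by
$$Q_n(f,f')=P_n(Zff')+\lambda\langle f,f'\rangle .$$
The following is the duality of Hirshberg et al. (2019, Lemma 1), in the form we need.

**Lemma 1.** *For a bounded function $u$, define $\hat g_u\in\mathcal H$ by $Q_n(\hat g_u,f)=P_n(Tuf)$ for all $f\in\mathcal H$. Then*
$$\hat\gamma_i(u)=Z_i\hat g_u(X_i),\qquad I_u\{\hat\gamma(u)\}=\lambda\|\hat g_u\|,\qquad \hat\psi(u)=P_n(Tu\hat m),$$
*where $\hat m$ minimizes $P_n\{Z(Y-f)^2\}+\lambda\|f\|^2$.*

In particular, the weights are linear in the target. The efficient influence function for $\psi(t)$ is $\iota_t=t(X)\{Tm(X)+g(X)\varepsilon\}-\psi(t)$, and $\psi(t)+P_n\iota_t$ is the oracle augmented estimator. We call $\hat\psi$ *simultaneously efficient* if
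$$\sup_{t\in\mathcal T}|\Delta_n(t)|=o_p(1),\qquad \Delta_n(t)=n^{1/2}\{\hat\psi(t)-\psi(t)-P_n\iota_t\}.$$
By Lemma 1, the remainder is the sum of a bias term and a noise term:
$$\Delta_n(t)=-n^{1/2}\lambda\langle\hat g_t,m\rangle+S(t),\qquad S(t)=\sum_ia_i(t)\varepsilon_i,\qquad a_i(t)=\frac{\hat\gamma_i(t)-Z_ig(X_i)t(X_i)}{n^{1/2}}. \tag{3}$$

### 2.3 Families of Targets

We say that $\mathcal T$ has *dimension at most $D$* if there is a constant $C$ such that, for every finitely supported probability measure $\nu$ and every $\delta\in(0,1]$, it has a $\delta$-net in $L_2(\nu)$ with at most $C\delta^{-2D}$ elements. Such a family is Donsker.

By the packing lemma of Haussler (1995), a family of sets has dimension at most $D$ if it picks out $O(s^D)$ subsets from any $s$ points; see Matoušek (1999, Lemma 5.14) for this form. This includes families of Vapnik–Chervonenkis dimension $D$. It also includes the balls of a fixed radius in $d$ dimensions, with $D=d$. Indeed, the subset that such a ball picks out is determined by the position of its center in an arrangement of $O(s)$ spheres, which has $O(s^d)$ faces.

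## 3 Main Results

### 3.1 Setting

Throughout, the distribution, the kernel, the family $\mathcal T$ and $\sigma>0$ do not change with $n$. We assume that $\mathrm{pr}(Z=1)>0$ and that $g$ is bounded. The space $\mathcal H$ is separable, has a bounded measurable kernel, is dense in $L_2(P_Z)$, and contains $m$. For some $\alpha\in(0,1]$ and $A<\infty$,
$$\|f\|_{L_\infty(P_Z)}^2\le A\,s^{-\alpha}\{\|f\|_{L_2(P_Z)}^2+s\|f\|^2\}\qquad(f\in\mathcal H,\ 0<s\le1). \tag{4}$$
Every bounded kernel satisfies (4) with $\alpha=1$. For $\alpha<1$, it follows from the embedding condition of Fischer and Steinwart (2020), on which the analysis of Hirshberg et al. (2019) rests.

We measure the tails of the noise by
$$\bar F(y)=\operatorname*{ess\,sup}_x\ \mathrm{pr}(|\varepsilon|>y\mid X=x,Z=1).$$

### 3.2 Asymptotic Results

**Theorem 2.** *The minimax linear estimator is simultaneously efficient in each of the following cases.*

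*(a) $\alpha<1$, the family $\mathcal T$ has dimension at most $D\in(1,\infty)$, and $\bar F(y)=o(y^{-r_\star})$ for $r_\star$ in (1).*

*(b) $\alpha<1$, the family $\mathcal T$ is $P$-Donsker, and $\bar F(y)=O(y^{-2/(1-\alpha)})$.*

*(c) The family $\mathcal T$ has dimension at most $D\in[1,\infty)$, and $\bar F(y)=O(y^{-r})$ for some $r>2D$.*

*In each case, $n^{1/2}(\hat\psi-\psi)$ converges weakly in $\ell^\infty(\mathcal T)$ to the centered Gaussian process with covariance $E(\iota_t\iota_{t'})$.*

The exponents in (b) and (c) are the values of (1) at $D=\infty$ and at $\alpha=1$. Case (c) applies to any bounded kernel. No smoothness is asked of $g$ or of the subgroups, and none of $m$ beyond membership in $\mathcal H$.

### 3.3 Extreme Weights

Behind case (a) is a criterion that is exact for each kernel, design distribution and family. Let
$$\Gamma_i=\sup_{t\in\mathcal T}|\hat\gamma_i(t)|,\qquad M_n=n^{-1/2}\max_i\Gamma_i|\varepsilon_i|,\qquad \ell_n=n^{\alpha(1-1/D)/2}=n^{1/2-1/r_\star}.$$
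Thus $\Gamma_i$ is the largest weight that unit $i$ receives from any subgroup. It depends only on the design.

**Theorem 3.** *Suppose that $\alpha<1$, that $\mathcal T$ has dimension at most $D\in[1,\infty)$, and that $\bar F(y)=O(y^{-r})$ for some $r>2$. Then, for a constant $C$,*
$$M_n-o_p(1)\ \le\ \sup_{t\in\mathcal T}|\Delta_n(t)|\ \le\ CM_n+o_p(1). \tag{5}$$
*Hence $\hat\psi$ is simultaneously efficient if and only if $M_n=o_p(1)$. If $D>1$, then with probability tending to one,*
$$n^{-1}\#\{i:\Gamma_i>y\}\le C(\ell_n/y)^{2D}\quad\text{for all }y>0. \tag{6}$$
*If also $r<r_\star$, then $\sup_t|\Delta_n(t)|=O_p(n^{1/r-1/r_\star})$.*

### 3.4 Sharpness

We now show that $\ell_n$ can be the typical size of $\Gamma_i$. Fix an integer $d\ge2$, a real number $k>d/2$, and a radius $R\in(0,1/2)$.

Let $X$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$, let $Z$ be an independent fair coin, and let $T=1$. Let $Y-m(X)$ have mean zero and be independent of $(X,Z)$, where $m$ is any element of $\mathcal H$. Let $\mathcal T$ consist of the indicators of balls of radius $R$ with rational centers.

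The kernel is $K(x,x')=\sum_{j\in\mathbb Z^d}\mu_je^{2\pi\mathrm i j\cdot(x-x')}$, where $\mu_j=\mu_{-j}>0$ and, as $|j|\to\infty$,
$$\mu_j=\kappa|j|^{-2k}\{1-\eta\cos\omega_j+o(1)\},\qquad \omega_j=2\pi R|j|-(d+1)\pi/4, \tag{7}$$
for some $\kappa>0$ and $0<|\eta|<1$. Its RKHS is the periodic Sobolev space of order $k$, with an equivalent norm.

**Theorem 4.** *This example satisfies the assumptions of Section 3.1 with $\alpha=d/(2k)$, and $\mathcal T$ has dimension at most $D=d$. There is a $c>0$ such that all but $o_p(n)$ of the units with $Z_i=1$ have $\Gamma_i\ge c\ell_n$.*

*If $\bar F(y)=O(y^{-r})$ for some $r>2$, then $\hat\psi$ is simultaneously efficient if and only if $\bar F(y)=o(y^{-r_\star})$. If $\bar F(y)\asymp y^{-r}$ as $y\to\infty$, with $2<r<r_\star$, then*
$$n^{1/2-1/r+1/r_\star}\sup_{t\in\mathcal T}|\hat\psi(t)-\psi(t)|$$
*is bounded away from zero and infinity in probability.*

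Every $\alpha\in(0,1)$ and integer $D\ge2$ arises this way, so for these values the condition in Theorem 2(a) cannot be weakened. Letting $d\to\infty$ with $\alpha$ fixed shows that the exponent in (b) cannot be lowered. Letting $k\downarrow d/2$ shows that, for integer $D\ge2$, no exponent below $2D$ suffices in (c). We do not settle the boundary $r=2D$ in (c), or the case of general Donsker families with $\alpha=1$.

### 3.5 Bias-aware confidence bands

Widening a band by the worst-case bias does not help. Whenever $\alpha<1$ and $\mathcal T$ is Donsker, Lemma 7 below gives
$$\sup_tI_t\{\hat\gamma(t)\}=o_p(n^{-1/2}),\qquad \sup_t\|\hat\gamma(t)-Zgt\|_n=o_p(1).$$
So both quantities that (2) trades off behave as they should, uniformly over subgroups. Yet in the last case of Theorem 4, any band centered at $\hat\psi$ whose maximal width is $O_p(n^{-1/2})$ has simultaneous coverage tending to zero.

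### 3.6 Dependence on the kernel

The required tail condition is not determined by the function space.

**Proposition 5.** *On the torus, let $\mu_j=(1+|j|^2)^{-k}$ with $k>d/2$. In the setting of Section 3.1, suppose that $X$ has a bounded density and that the density of $P_Z$ is bounded away from zero. Then there is a $C$ such that, with probability tending to one, $|\hat\gamma_i(t)|\le C$ for all $i$ and all functions $t$ with values in $[0,1]$. Consequently, $\hat\psi$ is simultaneously efficient over every family of finite dimension if $\bar F(y)=O(y^{-r})$ for some $r>2$.*

Multiplying these eigenvalues by $1-\eta\cos\omega_j$ with small $\eta$ changes the norm by a factor arbitrarily close to one. In the design of Section 3.4, it moves the critical exponent from $2$ to $r_\star$. Hou and Li (2026) find a related sensitivity to the choice among Sobolev-equivalent kernels, in the population bias of ridge regression over Hölder classes.

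## 4 Two Wendland Kernels

Condition (7) holds for kernels in common use. Take $d=3$ and $K(x,x')=\phi(|x-x'|/R)$, where $|x-x'|$ is the distance on the torus and $\phi$ is supported on $[0,1]$. With $z=2\pi R|j|$,
$$\mu_j=\frac{4\pi R^3}{z}\int_0^1s\,\phi(s)\sin(zs)\,ds .$$
Integration by parts gives the following. In both cases all $\mu_j$ are positive (Wendland, 2005, Theorem 10.35).

| $\phi(s)$ | $\mu_j/(\pi R^3)$ | $k$ | $\alpha$ | $r_\star$ |
|---|---|---|---|---|
| $(1-s)_+^2$ | $8z^{-4}\{2+\cos z+O(1/z)\}$ | 2 | 3/4 | 4 |
| $(1-s)_+^4(4s+1)$ | $480z^{-6}\{4-\cos z+O(1/z)\}$ | 3 | 1/2 | 3 |

Since $\cos\omega_j=-\cos z$, these satisfy (7) with $\eta=1/2$ and $\eta=-1/4$.

Suppose, for instance, that the noise has Student's distribution with three degrees of freedom. With the first kernel, the estimate for each ball is efficient, but the largest error over balls has order $n^{-5/12}$. With the Sobolev kernel of order 2, the estimates are simultaneously efficient.

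## Appendix A. A Sketch of the Proofs

Put $N=n^\alpha$. Changing the target by $\delta$ in root mean square changes the weights by $O(\delta)$ in root mean square, and changes any one weight by $O(\delta N^{1/2})$. A change of that maximal size can occur on only a fraction $O(1/N)$ of the units. For it to occur at most units, we need about $N$ distinguishable targets at resolution $\delta$. In dimension $D$ this forces $\delta\lesssim N^{-1/(2D)}$, and gives weights of size $N^{1/2-1/(2D)}=\ell_n$.

In the example, the oscillation of the eigenvalues is in phase with that of the Fourier coefficients of a ball. The weights for a ball therefore have a spike of height $\ell_n$ at its center, and some ball is centered on the unit with the largest noise term. That term has size $n^{1/r}$, so it contributes $n^{1/r}\ell_n/n$ to the estimate. This exceeds $n^{-1/2}$ exactly when $r<r_\star$.

## Appendix B. A Proof of Theorem 3

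### B.1 Summary

We first record two lemmas on the weights, which are proved in Appendix E. We then count large weights and prove the two inequalities in (5).

### B.2 Notation and preliminary bounds

Constants $c,C>0$ do not depend on $n$ and may change between uses. We write $N=n^\alpha$, $\rho=N/n$ and $K_x=K(x,\cdot)$. We let $Q(f,f')=E(Zff')+\lambda\langle f,f'\rangle$, and abbreviate $Q(f,f)$ and $Q_n(f,f)$ to $Q(f)$ and $Q_n(f)$. Conditioning on the design is denoted by $E_\circ$ and $\mathrm{pr}_\circ$, and VW refers to van der Vaart and Wellner (1996). Define
$$v(u)^2=\|\hat\gamma(u)-Zgu\|_n^2+\lambda\|\hat g_u\|^2,\qquad V_u=n^{-1/2}\sum_i\{T_i-Z_ig(X_i)\}u(X_i)K_{X_i}.$$
Then $v$ is a seminorm, and
$$\sum_ia_i(u)^2\le v(u)^2,\qquad n^{1/2}I_u\{\hat\gamma(u)\}\le\sigma v(u),\qquad|\Delta_n(u)-S(u)|\le\sigma\|m\|v(u). \tag{8}$$

**Lemma 6.** *For bounded $u$, $v(u)\le C(\|u\|_n+\|V_u\|)$. For each fixed bounded $u$, $v(u)=o_p(1)$.*

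**Lemma 7.** *If $\alpha<1$, there are design events $\Omega_n$, with probability tending to one, on which for all $f\in\mathcal H$ and all bounded $u$,*
$$Q(f)\le2Q_n(f),\qquad \max_iZ_if(X_i)^2\le CNQ_n(f),$$
$$Q_n(\hat g_u)\le C\|u\|_n^2,\qquad v(u)\le C\|u\|_n,\qquad\max_i|\hat\gamma_i(u)|\le CN^{1/2}\|u\|_n. \tag{9}$$
*If also $\mathcal T$ is Donsker, then $v_n=\sup_{t\in\mathcal T}v(t)=o_p(1)$.*

For the rest of this appendix we work on $\Omega_n$. By (8) and Lemma 7, it suffices to prove (5) with $S$ in place of $\Delta_n$.

For $j\ge0$, let $\mathcal N_j\subseteq\mathcal T$ be a $2^{-j}$-net for $\|\cdot\|_n$ with at most $C4^{jD}$ elements, and let $\pi_j$ map to a nearest element. Define the links
$$\mathcal L_0=\mathcal N_0,\qquad \mathcal L_j=\{t-\pi_{j-1}t:t\in\mathcal N_j\}.$$
Each $u\in\mathcal L_j$ has $|u|\le1$ and $\|u\|_n\le2^{1-j}$. Each element of $\mathcal N_J$ is a sum of one link from each of $\mathcal L_0,\dots,\mathcal L_J$.

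Finally, let $A_i=\sup_t|a_i(t)|$ and $M_n'=\max_iA_i|\varepsilon_i|$. We have $|A_i-n^{-1/2}\Gamma_i|\le Cn^{-1/2}$ and $\max_i|\varepsilon_i|=o_p(n^{1/2})$. Hence $M_n'=M_n+o_p(1)$.

### B.3 Counting large weights

Suppose $D>1$, and let $\Gamma_i^J=\sum_{j\le J}\max_{u\in\mathcal L_j}|\hat\gamma_i(u)|$. Bounding each squared maximum by a sum of squares and using (9),
$$\|\Gamma^J\|_n\le C\sum_{j\le J}2^{jD}2^{-j}\le C2^{J(D-1)}.$$
Also by (9), there is a $C_0$ such that $\Gamma_i\le C_0N^{1/2}$ and $\Gamma_i\le\Gamma_i^J+C_0N^{1/2}2^{-J}$.

If $y\ge2C_0N^{1/2}$, no $\Gamma_i$ exceeds $y$. Otherwise choose $J$ with $y/4<C_0N^{1/2}2^{-J}\le y/2$. Markov's inequality gives
$$n^{-1}\#\{i:\Gamma_i>y\}\le4y^{-2}\|\Gamma^J\|_n^2\le CN^{D-1}y^{-2D}.$$
This is (6).

Integrating (6) gives $P_n\Gamma^r\le C\ell_n^r$ for $r<2D$. This range includes all $r\le r_\star$, since $\alpha<1$ and $D>1$ imply $r_\star<2D$. Put $b_r(s)=\sup_{y\ge s}y^r\bar F(y)$. For $r\le r_\star$ and $y>0$,
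$$\mathrm{pr}_\circ(M_n>y)\le\sum_{i:\Gamma_i>0}\bar F(yn^{1/2}/\Gamma_i)\le C\,b_r(cy\rho^{-1/2})\,y^{-r}n^{1-r/r_\star}. \tag{10}$$
In particular, $M_n=O_p(n^{1/r-1/r_\star})$ when $\bar F(y)=O(y^{-r})$. The last claim of the theorem therefore follows from (5).

### B.4 Bounding the remainder above

We may assume $r\le3$. Put $\beta=(1-\alpha)(r-2)/(16D)$. Choose $J$ and $J'$ with $2^{-J}\asymp n^{-\beta}$ and $2^{-J'}\asymp n^{-1}$.

We use Bernstein's maximal inequality (VW, Lemma 2.2.10). For $p$ sums of independent centered terms, each sum having variance at most $s^2$ and terms bounded by $b$, the expected maximum modulus is at most $C\{s\log^{1/2}(2p)+b\log(2p)\}$.

*The coarse net.* Split each $\varepsilon_i$ at the level $\rho^{-1/4}$, and center both parts given the design. This splits $S$ into $S'+S''$, where $S'$ contains the bounded parts.

The unbounded parts have conditional variance at most $C\rho^{(r-2)/4}$. Therefore
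$$E_\circ\max_{t\in\mathcal N_J}S''(t)^2\le Cn^{2D\beta}\rho^{(r-2)/4}\to0 .$$
For $u\in\mathcal L_j$, we have $\max_i|a_i(u)|\le C\rho^{1/2}$ and $v(u)\le C\min(v_n,2^{-j})$. Summing the maximal inequality over the levels,
$$E_\circ\max_{t\in\mathcal N_J}|S'(t)|\le C\sum_{j\le J}\big\{\min(v_n,2^{-j})(j+1)^{1/2}+\rho^{1/4}(j+1)\big\}=o_p(1).$$
Thus $\max_{t\in\mathcal N_J}|S(t)|=o_p(1)$.

*From the coarse net to the fine net.* There are at most $Cn^{2D}$ differences $u=t-\pi_Jt$ with $t\in\mathcal N_{J'}$. Each satisfies $\sum_iE_\circ\{a_i(u)\varepsilon_i\}^2\le Cn^{-2\beta}$. Call a term $a_i(u)\varepsilon_i$ *large* if its modulus exceeds $n^{-\beta/2}$.

For each $u$, the expected number of large terms is at most $Cn^{-\beta}$. By independence, the probability of $q$ or more large terms is at most $(Cn^{-\beta})^q$. Fix an integer $q>2D/\beta$. With probability tending to one, no $u$ has $q$ large terms. The large terms then contribute at most $2qM_n'$ to any $|S(u)|$.

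The sum of the remaining terms has conditional mean at most $Cn^{-3\beta/2}$ in modulus. By the maximal inequality, its deviation from this mean is $O_p(n^{-\beta/2}\log n)$, uniformly over $u$. Hence $\max_u|S(u)|\le2qM_n'+o_p(1)$.

*Beyond the fine net.* By (8), (9) and the Cauchy–Schwarz inequality,
$$\sup_t|S(t-\pi_{J'}t)|\le Cn^{-1}\Big(\sum_i\varepsilon_i^2\Big)^{1/2}=o_p(1).$$
Adding the three bounds gives the upper inequality in (5).

### B.5 Bounding the remainder below

Using the design alone, choose $t_i$ with $|a_i(t_i)|\ge A_i-n^{-1/2}$. Let $S_i=S(t_i)-a_i(t_i)\varepsilon_i$. Given the design, $S_i$ is independent of $\varepsilon_i$ and has second moment at most $Cv_n^2$.

To break ties, let $H_i=A_i|\varepsilon_i|+U_i/n$, where the $U_i$ are independent and uniform on $[0,1]$. Let $i_\star$ maximize $H_i$. Fix $q>0$. For $n>q$, continuity gives a level $y$ with $\sum_i\mathrm{pr}_\circ(H_i>y)=q$. For any $\delta>0$,
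$$\mathrm{pr}_\circ(|S_{i_\star}|>\delta)\le\mathrm{pr}_\circ(\max_iH_i\le y)+\sum_i\mathrm{pr}_\circ(H_i>y)\,\mathrm{pr}_\circ(|S_i|>\delta)\le e^{-q}+Cqv_n^2/\delta^2 .$$
Letting $n\to\infty$ and then $q\to\infty$ gives $S_{i_\star}=o_p(1)$. Consequently,
$$|S(t_{i_\star})|\ge M_n'-n^{-1}-n^{-1/2}\max_i|\varepsilon_i|-|S_{i_\star}|=M_n-o_p(1).\qquad\square$$

## Appendix C. Proof of Asymptotic Results

### C.1 Summary

Let $\mathcal T_\delta=\{t-t':t,t'\in\mathcal T,\ \|t-t'\|_{L_2(P)}\le\delta\}$. We use the following standard consequence of the multiplier inequality.

**Lemma 8.** *Let $\mathcal T$ be Donsker. Let $(X_i,\zeta_i)$ be independent and identically distributed, with $\mathrm{pr}(|\zeta|>y\mid X)\le Cy^{-r}$ for some $r>2$. Then*
$$\lim_{\delta\to0}\limsup_n\ E\sup_{u\in\mathcal T_\delta}|n^{1/2}(P_n-P)(\zeta u)|=0,$$
*and $\{\zeta t:t\in\mathcal T\}$ is Donsker.*

Taking $\zeta=Tm+g\varepsilon$ shows that simultaneous efficiency implies the weak convergence claimed in Theorem 2.

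Case (a) follows from Theorem 3, because the right side of (10) with $r=r_\star$ tends to zero for each $y>0$.

In cases (b) and (c), Lemma 6 and (8) give $\Delta_n(t)=o_p(1)$ for each $t$. A bounded Donsker family is totally bounded in $L_2(P)$, and $\Delta_n$ is linear. It therefore suffices to prove that, for every $y>0$,
$$\lim_{\delta\to0}\limsup_n\ \mathrm{pr}\Big\{\sup_{u\in\mathcal T_\delta}|\Delta_n(u)|>y\Big\}=0. \tag{11}$$
We also use the fact that the squared differences of a bounded Donsker family form a Glivenko–Cantelli class, so that
$$\sup_{t,t'\in\mathcal T}\big|\|t-t'\|_n-\|t-t'\|_{L_2(P)}\big|=o_p(1). \tag{12}$$

### C.2 Donsker families

Let $r=2/(1-\alpha)$, so that $\rho=n^{-2/r}$. The bias term in (3) is uniformly negligible by Lemma 7. The part of $S$ involving the oracle weights is handled by Lemma 8 with $\zeta=g\varepsilon$. It remains to treat $n^{-1/2}\sum_i\hat\gamma_i(u)\varepsilon_i$.

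Work on $\Omega_n$, and give $\mathcal H$ the inner product $Q_n$. Let $\phi_i$ represent the functional $f\mapsto n^{-1/2}Z_if(X_i)$. Then $\sum_i\phi_i\otimes\phi_i\preceq I$ and $Q_n(\phi_i)\le C\rho$. Define
$$\Lambda^2=\Big\|\sum_i\varepsilon_i^2\,\phi_i\otimes\phi_i\Big\|_{\rm op}=\sup_{f\ne0}\frac{P_n(\varepsilon^2f^2)}{Q_n(f)} .$$
We claim that $E_\circ\Lambda^2\le C$. Split the sum according to whether $|\varepsilon_i|\le b$, where $b^2=1/(\rho\log n)$.

The terms with $|\varepsilon_i|\le b$ are independent positive operators on a space of dimension at most $n$. Each has norm at most $C/\log n$, and their sum has expectation at most $CI$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that the expected norm of such a sum is at most $e-1$ times the norm of its expectation, plus $\log n$ times the bound on the terms. This is at most $C$.

The remaining sum has the same norm as the Gram matrix with entries $\varepsilon_i''\varepsilon_j''Q_n(\phi_i,\phi_j)$, where $\varepsilon_i''=\varepsilon_i\mathbb I(|\varepsilon_i|>b)$. Its diagonal part has expected norm at most $C\rho E_\circ\max_i\varepsilon_i^2\le C\rho n^{2/r}=C$. Since $E_\circ(\varepsilon_i'')^2\le Cb^{2-r}$, its off-diagonal part has expected squared Frobenius norm at most
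$$Cb^{4-2r}\sum_{i,j}Q_n(\phi_i,\phi_j)^2\le Cb^{4-2r}\sum_iQ_n(\phi_i)\le C(\rho\log n)^{r-2}N=Cn^{-\alpha}(\log n)^{r-2}.$$
This proves the claim.

Let $\xi_i$ be independent standard normal variables. Given the data, the Gaussian process $n^{-1/2}\sum_i\xi_i\varepsilon_i\hat\gamma_i(u)$ is linear in $u$ and has variance
$$P_n(\varepsilon^2\hat g_u^2)\le\Lambda^2Q_n(\hat g_u)\le C\Lambda^2\|u\|_n^2 .$$
The set $\mathcal T_\delta$ is symmetric. Gaussian symmetrization and the Sudakov–Fernique inequality therefore give
$$E_\circ\sup_{u\in\mathcal T_\delta}\Big|n^{-1/2}\sum_i\hat\gamma_i(u)\varepsilon_i\Big|\le C\,(E_\circ\Lambda)\ E_\circ\sup_{u\in\mathcal T_\delta}\Big|n^{-1/2}\sum_i\xi_iu(X_i)\Big| .$$
Lemma 8 with $\zeta=\xi$ now gives (11).

### C.3 Arbitrary bounded kernels

Fix $s\in(2D,r)$. The conditional $s$th moments of the noise are bounded. The Marcinkiewicz–Zygmund inequality and (8) give $E_\circ|\Delta_n(u)|^s\le Cv(u)^s$.

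Given only $X_1,\dots,X_n$, the terms of $V_u$ are independent, centered, and bounded in norm by $Cn^{-1/2}|u(X_i)|$. The same inequality in Hilbert space, together with Lemma 6, gives
$$E\{|\Delta_n(u)|^s\mid X_1,\dots,X_n\}^{1/s}\le C\|u\|_n .$$
By chaining in $L_s$ (VW, Theorem 2.2.4), for any $\delta>0$ and $\tau\in(0,1]$,
$$E\sup_{\|t-t'\|_n\le\delta}|\Delta_n(t-t')|\le C\int_0^\tau x^{-2D/s}dx+C\delta\,\tau^{-4D/s}.$$
The integral converges because $s>2D$. Let $\delta\to0$ and then $\tau\to0$. With (12), this gives (11). $\square$

## Appendix D. Proofs for the Examples

### D.1 Summary

Let $h=\lambda^{1/(2k)}$ and $\alpha=d/(2k)$, so that $N\asymp h^{-d}$. In both Theorem 4 and Proposition 5, $\mu_j\asymp(1+|j|)^{-2k}$. Hence $\sum_j(1+s/\mu_j)^{-1}\le Cs^{-\alpha}$, and (4) follows by applying the Cauchy–Schwarz inequality to the Fourier series of $f$. The kernel is continuous, and $\mathcal H$ contains the trigonometric polynomials and so is dense. The dimension of the family of balls was given in Section 2.3.

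For Theorem 4, note that $\ell_n\asymp(Nh)^{1/2}\asymp h^{-(d-1)/2}$. Let $e_1$ be the first coordinate vector. Let $u_x$ be the indicator of the ball of radius $R$ centered at $x$, minus that of the ball centered at $x+he_1$. Then $\|u_x\|_{L_2(P)}^2\le Ch$.

Define the population weight function $\bar g_u$ by $Q(\bar g_u,f)=E(uf)$ for all $f\in\mathcal H$. We show that $|\bar g_{u_x}(x)|\asymp\ell_n$, and then transfer this to the sample.

### D.2 The population weights focus

The Fourier coefficients of the ball centered at zero are $\beta_j=R^{d/2}|j|^{-d/2}J_{d/2}(2\pi R|j|)$ for $j\ne0$. The asymptotic expansion of the Bessel function gives
$$\beta_j=c_0|j|^{-(d+1)/2}\{\cos\omega_j+O(1/|j|)\},\qquad c_0=\pi^{-1}R^{(d-1)/2}.$$
The form $Q$ is diagonal in the Fourier basis, with entries $1/2+\lambda/\mu_j$. Therefore, for every $x$,
$$\bar g_{u_x}(x)=\sum_{j\ne0}\frac{\beta_j\{1-\cos(2\pi hj_1)\}}{1/2+\lambda/\mu_j}. \tag{13}$$

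After multiplication by $h^{(d-1)/2}$, the $j$th term is at most $Ch^d|hj|^{-(d+1)/2}(1+|hj|^{2k})^{-1}$ in modulus. Since $d\ge2$ and $2k>d$, the terms with $|hj|\notin[\delta,1/\delta]$ have a total that tends to zero with $\delta$, uniformly in $h$. On the remaining annulus, (7) shows that the $j$th term is $h^d\{\Psi(hj,\omega_j)+o(1)\}$ uniformly, where
$$\Psi(\xi,\omega)=\frac{c_0|\xi|^{-(d+1)/2}\{1-\cos(2\pi\xi_1)\}\cos\omega}{1/2+|\xi|^{2k}/\{\kappa(1-\eta\cos\omega)\}} .$$

We next show that the phases $\omega_j$ equidistribute. Fix an integer $l\ne0$. For continuous $\varphi$ with compact support in $\mathbb R^d\setminus\{0\}$, let
$$\Sigma_h(\varphi)=h^d\sum_j\varphi(hj)e^{\mathrm il\omega_j}.$$
Replace $j$ by $j+e_1$ and use $|j+e_1|-|j|=j_1/|j|+O(1/|j|)$. This gives $\Sigma_h(\varphi)=\Sigma_h(\chi\varphi)+o(1)$, where $\chi(\xi)=e^{2\pi\mathrm ilR\xi_1/|\xi|}$. Thus $\Sigma_h\{(1-\chi)\varphi\}\to0$ for every such $\varphi$.

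It follows that $\Sigma_h(\varphi)\to0$ whenever the support of $\varphi$ avoids $\{\chi=1\}$. This set is relatively closed, and it has measure zero because $d\ge2$. Since $\limsup|\Sigma_h(\varphi)|\le\int|\varphi|$, a cutoff extends the conclusion to all $\varphi$.

Cut $\Psi$ off continuously outside the annulus and approximate it uniformly by trigonometric polynomials in $\omega$. We obtain
$$h^{(d-1)/2}\,\bar g_{u_x}(x)\ \longrightarrow\ \frac1{2\pi}\int_{\mathbb R^d}\int_0^{2\pi}\Psi(\xi,\omega)\,d\omega\,d\xi .$$
The denominator of $\Psi$ is strictly monotone in $\cos\omega$. Pairing $\omega$ with $\omega+\pi$ shows that the inner integral has the strict sign of $-\eta$ for almost every $\xi$. So the limit is nonzero, and $|\bar g_{u_x}(x)|\ge c\ell_n$ for large $n$.

### D.3 The sample weights focus

Subtracting the equations that define $\hat g_u$ and $\bar g_u$ gives
$$Q_n(\hat g_u-\bar g_u,f)=(P_n-P)\{(u-Z\bar g_u)f\}.$$
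For $u=u_{X_i}$, let $\Xi_i$ be the supremum of the right side over $Q(f)\le1$. Point evaluations have squared norm at most $CN$ with respect to $Q$, and $Q(\bar g_u)\le Ch$. Hence
$$P(u-Z\bar g_u)^2\le Ch,\qquad \|u-Z\bar g_u\|_\infty\le C(Nh)^{1/2}.$$

Condition on unit $i$. The other units contribute independent centered terms, whose sum has mean squared norm at most $C\rho h$. The term for unit $i$ has norm at most $Cn^{-1}N^{1/2}(Nh)^{1/2}=C\rho h^{1/2}$. Thus $E\,\Xi_i^2\le C\rho h$.

On $\Omega_n$, Lemma 7 gives $Q_n(\hat g_u-\bar g_u)\le2\,\Xi_i^2$. Therefore, for $u=u_{X_i}$,
$$E\big[\mathbb I(\Omega_n)Z_i\{\hat g_{u}(X_i)-\bar g_{u}(X_i)\}^2\big]\le C\rho Nh=o(\ell_n^2).$$
By Markov's inequality, all but $o_p(n)$ of the treated units have $|\hat\gamma_i(u_{X_i})|\ge c\ell_n$.

For $h<R$, almost surely no sample point lies on the boundary of either ball defining $u_{X_i}$. Each of these balls then agrees on the sample with a ball that has a rational center. Hence $2\Gamma_i\ge|\hat\gamma_i(u_{X_i})|$, which proves the claim about $\Gamma_i$.

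### D.4 Conclusion of the proof of Theorem 4

With probability tending to one, at least $n/3$ treated units have $\Gamma_i\ge c\ell_n$. On that event,
$$\mathrm{pr}_\circ(M_n\le y)\le\exp\{-(n/3)\bar F(yn^{1/r_\star}/c)\}. \tag{14}$$

Suppose that $y_l^{r_\star}\bar F(y_l)$ is bounded away from zero along some sequence $y_l\to\infty$. Take $n=\lfloor y_l^{r_\star}\rfloor$ and $y=c$ in (14). The right side stays bounded away from one, so $M_n\ne o_p(1)$. By Theorem 3, simultaneous efficiency fails. The converse is Theorem 2(a).

Suppose instead that $\bar F(y)\asymp y^{-r}$ with $2<r<r_\star$. Taking $y=\delta n^{1/r-1/r_\star}$ bounds the right side of (14) by $\exp(-c'\delta^{-r})$ for large $n$. With Theorem 3, this shows that $\sup_t|\Delta_n(t)|$ has exact order $n^{1/r-1/r_\star}$ in probability. Lemma 8 gives $\sup_t|n^{1/2}P_n\iota_t|=O_p(1)$, so the stated rate follows. $\square$

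### D.5 Proof of Proposition 5

Let $G$ be the reproducing kernel of $(\mathcal H,Q_n)$. Lemma 1 gives $|\hat\gamma_i(t)|\le P_n|G(X_i,\cdot)|$. We show that, on $\Omega_n$,
$$|G(x,x')|\le Ch^{-d}(1+|x-x'|/h)^{-b},\qquad b=\min(d+1,2k)>d. \tag{15}$$
With probability tending to one, each cell of a grid with side of order $h$ contains at most $Cnh^d$ sample points, since $nh^d$ grows polynomially. Summing (15) over the cells then bounds the weights. Theorem 3 gives the second claim.

To prove (15), we use a discrete version of the conjugation argument of Combes and Thomas (1973). Work with complex functions, and let $f_j$ denote Fourier coefficients. Put
$$w(\xi)=(h^2+|\xi|^2)^k,\qquad\|f\|_*^2=\sum_j\{1+w(hj)\}|f_j|^2 .$$
Point evaluations have squared norm at most $Ch^{-d}$ with respect to $\|\cdot\|_*$. On $\Omega_n$, $Q_n(f)\ge c\|f\|_*^2$. These facts give $|G|\le Ch^{-d}$, which proves (15) when $|x-x'|_\infty\le h$.

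Otherwise, choose $\theta\in\mathbb Z^d$ along the coordinate in which $x$ and $x'$ are farthest apart, with $|\theta|=\lfloor1/(2|x-x'|_\infty)\rfloor$. Write $\chi_\theta(x)=e^{2\pi\mathrm i\theta\cdot x}$. Then $h|\theta|\le1$ and $|\chi_\theta(x'-x)-1|\ge1$.

For $l=0,\dots,d+1$, let $B_l$ be the operator that represents the form $f\mapsto Q_n(\chi_{l\theta}f)$ with respect to $\|\cdot\|_*$. Since $1+w(\xi+lh\theta)\asymp1+w(\xi)$, we have $\|B_l^{-1}\|\le C$.

Let $\nabla$ denote differencing in $l$. The empirical part of the form does not depend on $l$. So for $q\ge1$, $\nabla^qB_l$ is the Fourier multiplier $\nabla^qw(hj+lh\theta)/\{1+w(hj)\}$. Put $s=(h^2+|hj|^2)^{1/2}$. If $s\ge2(d+1)h|\theta|$, differentiating $w$ bounds the numerator by $C(h|\theta|)^qs^{2k-q}$. Otherwise, the numerator is at most $C(h|\theta|)^{2k}$. In both cases,
$$\|\nabla^qB_l\|\le C(h|\theta|)^{\min(q,2k)}.$$

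Apply the identity $\nabla B_l^{-1}=-B_{l+1}^{-1}(\nabla B_l)B_l^{-1}$ and the product rule repeatedly. This expresses $\nabla^{d+1}B_0^{-1}$ as a finite sum of products of inverses and of differences of $B$, whose orders add to $d+1$. Hence $\|\nabla^{d+1}B_0^{-1}\|\le C(h|\theta|)^b$.

The reproducing kernel of the $l$th form is $\chi_{l\theta}(x'-x)G(x,x')$. It is also the matrix element of $B_l^{-1}$ between the representers of evaluation at $x$ and $x'$. Differencing $d+1$ times gives
$$|\chi_\theta(x'-x)-1|^{d+1}|G(x,x')|\le Ch^{-d}(h|\theta|)^b,$$
which proves (15). $\square$

## Appendix E. Proofs for Lemmas

*Proof of Lemma 1.* We have $I_u(\gamma)=\|\Phi_\gamma\|$, where $\Phi_\gamma=n^{-1}\sum_i\{Z_i\gamma_i-T_iu(X_i)\}K_{X_i}$. The first-order condition for (2) is $\gamma_i=-Z_i\Phi_\gamma(X_i)/\lambda$. So at the minimizer, $-\Phi_\gamma/\lambda$ solves the equation that defines $\hat g_u$. This gives the first two identities.

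The ridge fit satisfies $Q_n(\hat m,f)=P_n(ZYf)$ for all $f$. Hence $\hat\psi(u)=Q_n(\hat m,\hat g_u)=P_n(Tu\hat m)$. $\square$

*Proof of Lemma 6.* Convergence of the weights also follows from Theorem 1 of Hirshberg and Wager (2021). We give a direct argument that covers both terms of $v$.

Comparing the objective in (2) at $\hat\gamma(u)$ and at the oracle weights $Zgu$ gives
$$Q_n(\hat g_u)\le\|Zgu\|_n^2+\sigma^{-2}\|V_u\|^2 .$$
This proves the first claim. For fixed $u$, it also gives $Q_n(\hat g_u)=O_p(1)$.

Put $f_n=n^{-1/2}\hat g_u$ and $L=E(ZK_X\otimes K_X)$. Then $\|f_n\|=O_p(1)$ and $P_n(Zf_n^2)=o_p(1)$. The empirical version of $L$ converges in Hilbert–Schmidt norm, so $\langle f_n,Lf_n\rangle=o_p(1)$. Therefore $\|\Pi f_n\|=o_p(1)$ whenever $\Pi$ projects onto finitely many eigenvectors of $L$ with positive eigenvalues.

The vector $V_u$ is centered, and its covariance operator is at most $CL$ because $g$ and $u$ are bounded. Since $L$ has finite trace, the choice of $\Pi$ can make $E\|(I-\Pi)V_u\|^2$ arbitrarily small, uniformly in $n$. It follows that $\langle V_u,f_n\rangle=o_p(1)$.

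The equation for $\hat g_u$ can be written as
$$P_n[\{\hat\gamma(u)-Zgu\}f]+\lambda\langle\hat g_u,f\rangle=n^{-1/2}\langle V_u,f\rangle .$$
Take $f=\hat g_u-f_0$ for a fixed $f_0\in\mathcal H$. The right side and $\lambda\langle\hat g_u,f_0\rangle$ are both $o_p(1)$. Hence
$$v(u)^2\le v(u)\,\|Z(gu-f_0)\|_n+o_p(1).$$
Since $\mathcal H$ is dense in $L_2(P_Z)$, the probability limit of $\|Z(gu-f_0)\|_n$ can be made arbitrarily small. $\square$

*Proof of Lemma 7.* Give $\mathcal H$ the inner product $Q$, and let $\phi_x$ represent evaluation at $x$. By (4) and separability, $Q(\phi_x)\le CN$ for $P_Z$-almost every $x$. Because $g$ is bounded, the same holds almost surely at the target units. The operators $E(Z\phi_X\otimes\phi_X)$ and $E(T\phi_X\otimes\phi_X)$ have norm at most $C$ and trace at most $CN$.

Under these bounds, Bernstein's inequality for self-adjoint operators (Minsker, 2017) shows that the two sample averages differ from their expectations by $O_p\{(\rho\log n)^{1/2}+\rho\log n\}=o_p(1)$ in operator norm. So with probability tending to one,
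$$Q(f)\le2Q_n(f),\qquad P_n(Tf^2)\le CQ_n(f)\qquad\text{for all }f\in\mathcal H .$$
The bound on $\max_iZ_if(X_i)^2$ follows from the first inequality. The second gives
$$Q_n(\hat g_u)=P_n(Tu\hat g_u)\le C\|u\|_nQ_n(\hat g_u)^{1/2},$$
and (9) follows.

If $\mathcal T$ is Donsker, take a finite $\delta$-net for it in $L_2(P)$. Lemma 6 applies to each element of the net. By (9) and (12), $v_n\le C\delta+o_p(1)$, and $\delta$ is arbitrary. $\square$

*Proof of Lemma 8.* By conditional quantile coupling, we may take $|\zeta_i|\le\zeta_i^*$, where the $\zeta_i^*$ are independent Pareto variables of index $r$ that are independent of the covariates. Let $s_i$ be independent random signs. Symmetrization and the contraction principle bound the expectation in the lemma by a constant times
$$E\sup_{u\in\mathcal T_\delta}\Big|n^{-1/2}\sum_is_i\zeta_i^*u(X_i)\Big| .$$
Since $r>2$, $\int_0^\infty\mathrm{pr}(\zeta^*>y)^{1/2}dy$ is finite. The multiplier inequality (VW, Lemma 2.9.1) then bounds the limit superior of this display by a constant times the same limit superior with $\zeta_i^*=1$. For a Donsker family, the latter tends to zero with $\delta$ (VW, Lemma 2.3.11). Total boundedness of $\mathcal T$ and the finite-dimensional central limit theorem give the Donsker property. $\square$
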